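# Beyond Selection-Based Stickiness: The Resumed Chase Captures the Homomorphism-Preserved Polynomial-Time Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Milani proposed SChQA, a bottom-up algorithm that answers conjunctive queries (CQs) over Datalog± programs that are sticky outside a selected set of finite positions. We determine how far this algorithm reaches once its stickiness test is removed. For every polynomial-time query that is preserved under homomorphisms, we construct a program that expresses the query and on which SChQA is complete. Completeness holds for all CQs, on all non-empty databases over the input schema, and under every order of rule applications. No other generic query has such a program. In contrast, stickiness modulo a data-independent set of positions that are finite in the Skolem chase yields only Datalog queries. For example, SChQA can decide unsolvability of linear equations modulo 2, but no such sticky program expresses this problem. Our class of programs is defined semantically, and we do not give a decidable syntax for it.

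## 1. Introduction

In ontology-based data access, a relational database is queried through a set of rules. In the Datalog± family these rules may invent values, so the *chase* that completes the database is often infinite. Tractable classes come from conditions under which a small part of the chase suffices. One such condition is *stickiness* [6]: a value used in a join must remain in every atom derived from that join.

Bertossi and Milani [3] relax stickiness by means of a *selection function* $\mathcal S$. It identifies positions that receive finitely many values, and joins on those positions are unrestricted. Their algorithm SChQA builds on the *parsimonious chase* of Leone et al. [13]. It rejects a new atom that maps homomorphically to an existing one. When nothing more can be added, it freezes the nulls and resumes, once for each existential variable of the query.

The algorithm is sound on every program. With the empty selection, it also runs in polynomial time in data on every program. Stickiness is assumed in order to obtain completeness [3, Theorem 4.2]. So how expressive can a program be if SChQA is to remain complete on it?

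There are two evident limits: its queries must be computable in polynomial time and preserved under homomorphisms. We show that these are the only limits. Throughout, databases are non-empty and use only input predicates, and finiteness of positions refers to the Skolem chase.

- **(A)** Every homomorphism-preserved polynomial-time query is expressed by a program on which SChQA answers *all* CQs correctly, including those over auxiliary predicates. This holds for every selection function and every order of rule applications. The database need not contain an order, an inequality relation or negative information (Theorem 4.1).
- **(B)** A program that is sticky on all input databases modulo one fixed set of finite positions expresses only Datalog queries (Theorem 5.1). This covers sticky, weakly-sticky and jointly-weakly-sticky programs, and every other data-independent selection function.
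- **(C)** The gap between (A) and (B) contains unsolvability of linear equations modulo 2 (Corollary 1).

The construction uses the rejection of atoms as a means of computing.

**Example 1.1.** Consider $D=\{A(a),A(b)\}$ and the rules
$$
\begin{aligned}
A(x)&\to\exists y\,Nm(x,y), & N(x,x,y'),\,Nm(x',y)&\to N(x,x',y),\\
A(x)&\to\exists y\,N(x,x,y), & N(x,x',y),\,Nm(x',y)&\to Neq(x,x').
\end{aligned}
$$
All four $Neq$-atoms over $\{a,b\}$ are entailed. However, the atom needed for $Neq(a,a)$ maps homomorphically to one of its own premises, and is rejected. The same happens for $Neq(b,b)$. Before the first resumption, therefore, $Neq$ is exactly inequality, whatever the order of the steps. ∎

In a similar way, the first round can list the facts of the database. A second group of rules evaluates the query on that list. Logically, the program also generates many incorrect lists, and preservation under homomorphisms makes them harmless for the target query.

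The remaining difficulty is that *other* CQs could inspect the computations on those lists, which SChQA never builds. A third group of rules hides these computations. It takes effect only after the first resumption, because it would otherwise block the useful one.

Several ideas come from earlier work. Rudolph and Thomazo [16] enumerate a database with nulls, and rely on homomorphism preservation, to capture the recursively enumerable homomorphism-closed queries. Bourgaux et al. [5] capture the decidable ones with a terminating restricted chase. Neither construction gives a polynomial bound. Obtaining an order from non-deterministic choice is classical [9], but there the choice operator belongs to the semantics. Here the semantics is ordinary entailment. Larroque and Manière [12] hide a simulation from CQs by flooding predicates, in order to keep entailment decidable.

At the polynomial-time level, even order-invariant Datalog misses some homomorphism-closed queries [17]. Krötzsch, Marx and Rudolph [10] showed that a polynomially long restricted chase can compute a query outside Datalog. To our knowledge, no polynomial-time variant of the chase was known to reach all homomorphism-preserved polynomial-time queries.

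Section 2 reviews the background. Section 3 constructs the programs, and Section 4 proves their completeness. Section 5 contains the limitation of selection functions.

## 2. Preliminaries and Background

### 2.1. Programs and Queries

A *program* $\mathcal P$ is a finite set of rules $A_1,\dots,A_n\to\exists\bar z\,A$, which may contain constants. A rule is *full* if $\bar z$ is empty. Its *frontier* consists of the variables shared by body and head.

We fix an *input schema* of predicates of positive arity. An *input database* is a finite, non-empty set of facts over this schema.

The *Skolem chase* $\mathit{chase}(\mathcal P,D)$ is the closure of $D$ under the rules, where an existential variable $z$ of a rule $\sigma$ receives the null $f_{\sigma,z}(\bar t)$, and $\bar t$ lists the values of the frontier. A tuple of constants is a *certain answer* to a CQ if it is an answer in every model of $\mathcal P\cup D$, or equivalently in the Skolem chase.

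A *generic query* $q$ of arity $k\ge0$ assigns to each input database $D$ a set $q(D)\subseteq\mathit{Adom}(D)^k$, and commutes with renamings of constants. It is *homomorphism-preserved* if $h(q(D))\subseteq q(D')$ for every map $h$ on constants with $h(D)\subseteq D'$. A program *expresses* $q$ if some CQ has certain answers $q(D)$ on every input database $D$. By Datalog we mean full rules, without negation or inequality.

### 2.2. Selection Functions and Stickiness

$\mathit{FinPos}(\mathcal P\cup D)$ is the set of positions that hold finitely many values in $\mathit{chase}(\mathcal P,D)$. A *selection function* $\mathcal S$ returns a subset $\mathcal S(\mathcal P\cup D)$ of these positions. The functions $\mathcal S^\bot$, $\mathcal S^{rank}$ and $\mathcal S^\exists$ of [3] are examples, and they do not depend on $D$.

A *chase sequence* starts from $D$, adds one new atom at each step by applying a rule with fresh nulls, and has a model as its union. For a set $\Pi$ of positions, the sequence is *$\Pi$-sticky* if every step satisfies the following condition. When a variable is repeated in the body and occurs there in no position of $\Pi$, its value appears in the added atom and in all atoms derived from that atom, directly or indirectly.

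### 2.3. The SChQA Algorithm

We use the algorithm of [3, Section 4.3] without its initial membership test. Let $\Pi=\mathcal S(\mathcal P\cup D)$, and let the CQ $\mathcal Q$ have $m$ existential variables.

A match of a rule body in the current instance gives a *candidate*: the instantiated head, with fresh nulls for the existential variables. The candidate is *rejected* if it maps to an atom of the instance by a map that fixes constants, frozen nulls, and the values in its $\Pi$-positions. A *round* adds non-rejected candidates one at a time, in any order, until none is left.

A *run* starts from $D$ and performs rounds $0,\dots,m$, freezing all nulls between rounds. We write $I_i$ for the instance after round $i$. The run returns the answers to $\mathcal Q$ in $I_m$ that contain no null, frozen or not.

**Definition 1.** A program is *complete* if, for every input database, CQ and selection function, every run is finite and returns exactly the certain answers. ∎

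**Lemma 1.**

(a) A run maps into the Skolem chase, with nulls going to nulls. In particular, it returns only certain answers.

(b) *(Saturation.)* Every candidate over $I_i$ maps to an atom of $I_i$ by a map that fixes the constants and, if $i\geq1$, the values of $I_{i-1}$.

(c) If $\Pi=\emptyset$ and $\mathcal P,\mathcal Q$ are fixed, a run takes polynomial time in $|D|$. ∎

*Proof:* For (a), give each null its Skolem name. Item (b) is the stopping condition of a round.

For (c), suppose that a round starts with $c$ constants and frozen nulls, counting the constants of $\mathcal P$. No two atoms added in that round differ only by a renaming of unfrozen nulls. With $p$ predicates of arity at most $a$, the round thus adds at most $p(c+a)^a$ atoms. The number of rounds is fixed. ∎

## 3. A Program for Each Tractable Query

Fix a homomorphism-preserved polynomial-time query $q$ of arity $k$. We construct a program $\mathcal P_q$ with answer predicate $Ans$.

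### 3.1. Codes, Types and the Token

Let $r$ be the maximum input arity and $\ell=r+1$. The *code* of an input atom $F=R(t_1,\dots,t_a)$ is the $\ell$-tuple
$$\langle F\rangle=(c_R,t_1,\dots,t_a,0,\dots,0).$$

A *type* is a pair of constant-free input atoms, taken up to renaming of variables. The two atoms may repeat and share variables. There are finitely many types. Each pair of facts is an instance of exactly one type under an injective substitution, and we call this *its* type.

The set $C$ of program constants consists of $0$, $d$, the tags $c_R$, and one constant $\tau$ for each type $\tau$. These are all distinct. The first rules are
$$
\begin{aligned}
&R(x_1,\dots,x_a)\to Dom(t)\qquad (R\text{ input},\ t\in\{x_1,\dots,x_a\}\cup C), &&(1)\\
&Dom(0)\to\exists w\,Tok(w), &&(2)\\
&Tok(w)\to\exists w'\,Link(w,w'),\quad Link(w,w')\to Tok(w'),\quad Tok(w)\to Link(w,w). &&(3)
\end{aligned}
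$$

**Conventions.** Every predicate introduced below, except $Ans$, has a hidden first argument $w$, the *token*. Every rule below has the hidden body atom $Tok(w)$. We write $Dom(\bar x)$ for the conjunction of $Dom(x)$ over $x\in\bar x$. A full rule with several head atoms abbreviates one rule per atom.

### 3.2. Listing the Database

Let $\bar e,\bar f,\bar g$ and their primed versions be $\ell$-tuples of variables, and let $\bar0=(0,\dots,0)$. We first repeat Example 1.1 for tuples:
$$
\begin{aligned}
Dom(\bar e)&\to\exists y\,Nm(\bar e,y), &&(4)\\
Dom(\bar e)&\to\exists y\,N(\bar e,\bar e,y), &&(5)\\
N(\bar e,\bar e,y'),\,Nm(\bar f,y)&\to N(\bar e,\bar f,y), &&(6)\\
N(\bar e,\bar f,y),\,Nm(\bar f,y)&\to Neq(\bar e,\bar f). &&(7)
\end{aligned}
$$

The next rules choose unused facts one after another. Rule (8) is included for every input predicate $R$.
$$
\begin{aligned}
R(\bar x)&\to Free(\bar0,\langle R(\bar x)\rangle), &&(8)\\
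Free(\bar e,\bar f),\,Nm(\bar f,y)&\to Pick(\bar e,y), &&(9)\\
Pick(\bar e,y),\,Nm(\bar f,y)&\to Next(\bar e,\bar f), &&(10)\\
Next(\bar e,\bar f),\,Free(\bar e,\bar g),\,Neq(\bar f,\bar g)&\to Free(\bar f,\bar g). &&(11)
\end{aligned}
$$

A *key* is a $(2\ell+1)$-tuple, read as a first code, a second code and a *letter*. Put $\kappa_0=(\bar0,\bar0,0)$. For a type $\tau=(A,B)$, let $\mathit{Dist}_\tau$ be the conjunction of $Neq(x,\dots,x,\;x',\dots,x')$ over all pairs of distinct variables $x,x'$ of $\tau$. We add
$$
\begin{aligned}
A,\,B,\,\mathit{Dist}_\tau&\to Key(\langle A\rangle,\langle B\rangle,\tau), &&(12)\\
Next(\bar0,\bar f),\,Key(\bar f,\bar f,s)&\to Arc(\kappa_0;\ \bar f,\bar f,s), &&(13)\\
Key(\bar f,\bar g,s),\,Neq(\bar f,\bar g),\,Next(\bar g,\bar g'),\,Key(\bar f,\bar g',s')&\to Arc(\bar f,\bar g,s;\ \bar f,\bar g',s'), &&(14)\\
Key(\bar f,\bar f,s),\,Next(\bar f,\bar f'),\,Next(\bar0,\bar g),\,Key(\bar f',\bar g,s')&\to Arc(\bar f,\bar f,s;\ \bar f',\bar g,s'). &&(15)
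\end{aligned}
$$

A *list for $D$* is a finite sequence of keys that starts with $\kappa_0$, in which every later key has the form $(\langle F\rangle,\langle G\rangle,\tau)$ with $F,G\in D$ and $(F,G)$ an instance of $\tau$. The substitution need not be injective. Since the target of every arc comes from (12), every finite $Arc$-walk from $\kappa_0$ is a list for $D$.

Given an enumeration $F_1,\dots,F_n$ of $D$ without repetitions, let $\kappa_{ij}$ consist of $\langle F_i\rangle$, $\langle F_j\rangle$ and the type of $(F_i,F_j)$. The *exact list* of this enumeration is
$$\kappa_0,\ \kappa_{11},\ \kappa_{21},\kappa_{22},\ \dots,\ \kappa_{n1},\dots,\kappa_{nn}.$$

### 3.3. Evaluating the Query on a List

We view a list as a structure whose elements are its places. It has the relations $First$, $Last$ and $Succ$, and a unary relation $L_\tau$ for each letter $\tau$, including $0$. For $i=1,2$, it also has a relation $E_i(u,v)$, stating that the $i$-th code at $u$ equals the first code at $v$.

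Our verifier has a $k$-ary predicate $Acc_{\bar p}$ for each $\bar p\in\{1,\dots,r\}^k$. It *outputs* $\bar a$ if it derives some $Acc_{\bar p}(u_1,\dots,u_k)$ such that $a_i$ is the $p_i$-th entry after the tag in the first code at $u_i$.

**Lemma 2.** There is a constant-free Datalog program $V$ whose outputs on any list for $D$ belong to $q(D)$, and which outputs all of $q(D)$ on an exact list. ∎

*Proof:* Call the sequence of letters *well-formed* if it has the form $0,\tau_{11},\tau_{21},\tau_{22},\dots,\tau_{nn}$ with $n\ge1$, and there are input predicates $R_1,\dots,R_n$ such that the two atoms of $\tau_{ij}$ use $R_i$ and $R_j$. The places after the first are then indexed by the pairs $(i,j)$ with $j\le i$.

A well-formed sequence determines a database $B$. Take one atom of each $R_i$, with all arguments distinct. Identify argument $p$ of atom $i$ with argument $p'$ of atom $j$ whenever the first atom of $\tau_{ij}$ has at $p$ the same variable as its second atom has at $p'$. Write $[i,p]$ for the resulting element.

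Call the list *coherent* if $E_1((i,j),(i,i))$ and $E_2((i,j),(j,j))$ hold for all $j\le i$. In that case, let $F_i$ be the fact coded first at $(i,i)$. Each pair $(F_i,F_j)$ is an instance of $\tau_{ij}$. Sending $[i,p]$ to argument $p$ of $F_i$ is therefore a homomorphism $B\to D$. An exact list is well-formed and coherent, and for it this map is an isomorphism.

Let $V$ derive $Acc_{\bar p}((i_1,i_1),\dots,(i_k,i_k))$ exactly when the letters are well-formed, the list is coherent, and $([i_1,p_1],\dots,[i_k,p_k])\in q(B)$. It derives no other $Acc$-atoms. Both claims then follow from homomorphism preservation.

It remains to write $V$ in Datalog. We use the classical theorem that, on finite structures with successor, first and last element, every polynomial-time query is definable in Datalog with negated input atoms [1, 7]. Apply it to the structure *without* $E_1,E_2$. Negation is then unnecessary, because the complements of equality, $First$, $Last$, $Succ$ and the $L_\tau$ are positively definable from the letters, $Succ$ and its transitive closure.

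So Datalog defines the condition on $q(B)$, including well-formedness. It also defines the complements of
$$Row=\{((i,j),(i,i)):j\le i\}\quad\text{and}\quad Col=\{((i,j),(j,j)):j\le i\},$$
where both relations are taken to be empty on ill-formed sequences. Coherence says that all pairs $u,v$ satisfy
$$(\overline{Row}(u,v)\vee E_1(u,v))\wedge(\overline{Col}(u,v)\vee E_2(u,v)).$$
This formula is positive, and the universal quantifiers are evaluated by recursion along $Succ$. ∎

We may assume that the rules of $V$ are safe and have non-empty bodies.

We now represent the lists as the branches of a tree. A *block* is a tuple $(\kappa,z)$, consisting of a key and one more term. Bold letters denote blocks, and $\rho=(\kappa_0,0)$ is the root.
$$
\begin{aligned}
&\to Node(\rho), &&(16)\\
Node(\kappa,z),\,Arc(\kappa;\kappa')&\to\exists z'\,Edge(\kappa,z;\ \kappa',z'), &&(17)\\
Edge(\mathbf u,\mathbf v)&\to Node(\mathbf v). &&(18)
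\end{aligned}
$$

Each node $\mathbf t$ runs $V$ on the path from the root to $\mathbf t$:
$$
\begin{aligned}
Node(\mathbf t)&\to Path(\mathbf t,\mathbf t),\ First(\mathbf t,\rho),\ Last(\mathbf t,\mathbf t), &&(19)\\
Path(\mathbf t,\mathbf v),\,Edge(\mathbf u,\mathbf v)&\to Path(\mathbf t,\mathbf u),\ Succ(\mathbf t,\mathbf u,\mathbf v), &&(20)\\
Path(\mathbf t,\mathbf u)&\to L_\tau(\mathbf t,\mathbf u), &&(21)\\
Path(\mathbf t,\mathbf u),\,Path(\mathbf t,\mathbf v)&\to E_i(\mathbf t,\mathbf u,\mathbf v). &&(22)
\end{aligned}
$$
In (21), the letter of $\mathbf u$ is the constant $\tau$. In (22), the $i$-th code of $\mathbf u$ and the first code of $\mathbf v$ are the same tuple of variables.

We also include the rules of $V$, replacing each variable by a block of variables and adding the first block $\mathbf t$ to each atom. These rules and (19)–(22) are the *local rules*. The predicates of $V$ and those in the heads of (19)–(22) are the *local predicates*.

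An output becomes an answer after travelling back to the root:
$$
\begin{aligned}
Acc_{\bar p}(\mathbf t,\mathbf u_1,\dots,\mathbf u_k)&\to Back(\mathbf t,\bar x), &&(23)\\
Back(\mathbf v,\bar x),\,Edge(\mathbf u,\mathbf v)&\to Back(\mathbf u,\bar x), &&(24)\\
Back(\rho,\bar x)&\to Ans(\bar x). &&(25)
\end{aligned}
$$
In (23), $x_i$ is the $p_i$-th entry after the tag in the first code of $\mathbf u_i$.

### 3.4. Hiding the Other Computations

The last rules create *sinks* $(\kappa,d)$. A sink has every local property, but it is not connected to the root. Rule (27) is included for every local predicate $U$.
$$
\begin{aligned}
Neq(\bar0,\bar0),\,Dom(\kappa),\,Dom(\kappa')&\to Edge(\kappa,d;\ \kappa',d), &&(26)\\
Node(\kappa,d),\,Node(\mathbf u_1),\dots,Node(\mathbf u_h)&\to U((\kappa,d),\mathbf u_1,\dots,\mathbf u_h), &&(27)\\
Node(\kappa,d),\,Dom(\bar x)&\to Back((\kappa,d),\bar x), &&(28)\\
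Ans(\bar x),\,Node(\mathbf u)&\to Back(\mathbf u,\bar x). &&(29)
\end{aligned}
$$
The premise $Neq(\bar0,\bar0)$ is entailed, but it is not derived in round $0$. This completes the definition of $\mathcal P_q$.

## 4. Completeness of the Program

Fix an input database $D$, and let $\Delta=\mathit{Adom}(D)\cup C$. This is the extension of $Dom$.

### 4.1. The Selection Function Has No Effect

**Lemma 3.** No position in $\mathit{FinPos}(\mathcal P_q\cup D)$ holds a null in the Skolem chase. ∎

*Proof:* Let $\nu_0$ be the Skolem term of (2), and let $s$ be the Skolem function of (3). The tokens are the terms $s^i(\nu_0)$. Every other null has a token as an argument, so every null has $\nu_0$ as a subterm.

Replacing $\nu_0$ by $s(\nu_0)$ in all terms maps the chase into itself. Indeed, $Tok(s(\nu_0))$ is in the chase, and every step other than (2) is mapped to a step. Iterating the replacement turns one null at a position into infinitely many. ∎

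By Lemma 1(a), candidates have only constants at the selected positions. The runs are therefore the same for all selection functions. From now on we take $\Pi=\emptyset$ and fix an arbitrary run.

### 4.2. The First Round

**Lemma 4.** $I_0$ contains exactly one atom $Tok(\nu)$. For each $\bar e\in\Delta^\ell$, it contains exactly one atom $Nm(\bar e,y_{\bar e})$ and exactly one atom $N(\bar e,\bar e,y'_{\bar e})$. All these nulls are distinct. Moreover, $Ans(\bar a)\in I_0$ for every $\bar a\in q(D)$. ∎

*Proof:* The first $Tok$-atom causes all later ones to be rejected. Hence every hidden argument in $I_0$ is the same null $\nu$. The visible arguments of $Neq$, $Free$, $Next$, $Key$ and $Arc$ are constants. By saturation, $I_0$ is closed under the rules with these heads.

*Inequality.* For each $\bar e$, rule (4) adds exactly one atom. The first atom of the form $N(\bar e,\bar e,\cdot)$ comes from (5), because (6) needs such an atom as a premise. It causes all later atoms of that form to be rejected.

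For $\bar e\ne\bar f$, the only candidate of the form $N(\bar e,\bar f,\cdot)$ is $N(\bar e,\bar f,y_{\bar f})$, and it is present by saturation. So $Neq$ is inequality on $\Delta^\ell$. In particular, (26) is not applied in round $0$.

*Enumeration.* For each $\bar e$, at most one atom $Pick(\bar e,\cdot)$ is added. We claim that the following invariant holds throughout the round:

- the $Next$-atoms form a path $\bar0=\bar f_0,\bar f_1,\dots,\bar f_j$, where $\bar f_1,\dots,\bar f_j$ code distinct facts of $D$;
- each $Free$-atom is $Free(\bar f_i,\bar g)$ for some $i\le j$, where $\bar g$ codes a fact of $D$ and differs from $\bar f_1,\dots,\bar f_i$.

Rules (8) and (11) preserve the invariant. A new $Next$-atom comes from some $Pick(\bar f_i,y_{\bar g})$ with $Free(\bar f_i,\bar g)$. For $i<j$, the unique such $Pick$-atom has already produced $Next(\bar f_i,\bar f_{i+1})$. Hence $i=j$, and the path is extended by a new fact.

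At the end of the round, $Free(\bar f_i,\cdot)$ contains all codes of facts other than $\bar f_1,\dots,\bar f_i$. If any remained at the end of the path, saturation of (9) and (10) would extend the path. Thus $Next$ enumerates $D$.

*The branch.* Rule (12) gives each pair of facts its own type and no other. By (13)–(15), there is a unique maximal $Arc$-walk from $\kappa_0$. It is the exact list of the enumeration, and its keys are distinct.

All $Node$- and $Edge$-atoms come from (16)–(18), so their keys lie on this walk. We show by induction along the walk that each key has exactly one node. This holds for $\kappa_0$. Given the unique node of a key, (17) adds one edge to the next key, and further candidates for that edge are rejected. Rule (18) then adds the unique node of the next key. No node is a sink, so (27) and (28) are not applied.

Every block in a local atom or a $Back$-atom is now one of these nodes, and its key determines its last term. The same holds for the candidates with these predicates. Such a candidate can therefore map to an atom of $I_0$ only if it equals that atom. By saturation, $I_0$ is closed under the local rules and (23)–(25).

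The last node of the branch runs $V$ on the exact list. By Lemma 2, it outputs all of $q(D)$, and (23)–(25) produce the $Ans$-atoms. ∎

### 4.3. A Model

We define an instance $M$ in which every hidden argument is $\nu$.

Let $K$ be the closure, under the full rules among (1)–(15), of $D$ together with the $Tok$-, $Nm$- and $N$-atoms named in the statement of Lemma 4. This is an ordinary closure, without rejection. It contains $Link(\nu,\nu)$, and it satisfies all of (1)–(15).

For each finite $Arc$-walk $\pi$ in $K$ from $\kappa_0$ to a key $\kappa$, take a *tree node* $(\kappa,z_\pi)$. Here $z_\pi$ is a new null, except that the walk of length zero gives $\rho$. The *sinks* are the blocks $(\kappa,d)$ with $\kappa\in\Delta^{2\ell+1}$. The instance $M$ consists of:

1. $K$, and $Ans(\bar a)$ for all $\bar a\in q(D)$;
2. $Node(\mathbf u)$ for all tree nodes and sinks;
3. $Edge(\mathbf u,\mathbf v)$ for all parent–child pairs of the tree, and for all pairs of sinks;
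4. for each tree node $\mathbf t$, the atoms with first block $\mathbf t$ that the local rules derive from the $Node$- and $Edge$-atoms of the path from $\rho$ to $\mathbf t$;
5. all local atoms whose first block is a sink and whose other blocks are tree nodes or sinks;
6. $Back(\mathbf u,\bar a)$ for tree nodes $\mathbf u$ and $\bar a\in q(D)$, and for sinks $\mathbf u$ and $\bar a\in\Delta^k$.

**Lemma 5.** $M$ is a model of $\mathcal P_q\cup D$. ∎

*Proof:* Rules (16)–(18) and (26) hold by items 2 and 3. At a sink, the witness for (17) is $d$.

Consider a local rule whose first block is a tree node $\mathbf t$. The local atoms of $\mathbf t$ mention only nodes on its path, and an edge into such a node comes from its parent. So the rule holds by item 4. If the first block is a sink, the rule holds by item 5, and so does (27).

The path to a tree node is a list for $D$. By Lemma 2, its outputs lie in $q(D)$. Hence (23) holds at tree nodes, and it holds at sinks by item 6. Rule (24) holds because no edge connects a tree node with a sink. Rules (25), (28) and (29) follow from items 1 and 6, since $\rho$ is not a sink. ∎

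By Lemmas 1(a), 4 and 5, the certain answers to $Ans(\bar x)$ are exactly $q(D)$.

### 4.4. Arbitrary Conjunctive Queries

A CQ with few variables can follow only a short path from the root. We show that the later rounds build all such paths, and that the rest of a match can be moved to the sinks.

**Lemma 6.** If a Boolean CQ with $m$ variables holds in $M$, then it holds in $I_m$. ∎

*Proof:* The null-free atoms of $M$ are those of $D$, $Dom$ and $Ans$. They belong to $I_0$, which settles $m=0$. Let $m\ge1$.

*What the run contains.* The nulls of $K$ are frozen in round $1$, so $K\subseteq I_1$ by saturation. In particular, $Neq(\bar0,\bar0)\in I_1$. Hence $I_1$ contains all edges between sinks, and the $Node$- and $Back$-atoms of sinks.

We define a key-preserving map $g$ on the tree nodes of depth at most $m-1$, starting with $g(\rho)=\rho$. Let $\mathbf v$ have depth $i\ge1$ and parent $\mathbf u$. By induction, the values of $g(\mathbf u)$ are constants or occur in $I_{i-1}$. Thus (16) or (18) gives $Node(g(\mathbf u))\in I_i$. Saturation of (17) now gives an atom $Edge(g(\mathbf u),\mathbf v')\in I_i$, where $\mathbf v'$ has the key of $\mathbf v$. Put $g(\mathbf v)=\mathbf v'$.

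In round $m$, all these values are constants or frozen. By saturation, $I_m$ is closed under the full rules on such values. It therefore contains the $g$-images of the $Node$- and $Edge$-atoms up to depth $m-1$. It also contains the $g$-images of the atoms in item 4 for every $\mathbf t$ of depth at most $m-1$.

*Moving the match.* Let $h$ be a match of the query in $M$, and let $Z$ be the set of tree nulls in its image. Every atom that contains a tree null also contains $\nu$, so $|Z|\le m-1$.

Call a tree node *anchored* if every non-root node on its path, itself included, has its null in $Z$. The root is anchored, ancestors of anchored nodes are anchored, and anchored nodes have depth at most $m-1$.

Let $c$ send the null of an anchored node $\mathbf v$ to the last term of $g(\mathbf v)$. Let it send all other tree nulls to $d$, and fix the remaining values. Thus $c$ sends anchored nodes to their $g$-images, and all other nodes to sinks. We check that $c(A)\in I_m$ for each atom $A$ of the match.

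- Atoms of $K$ and $Ans$-atoms are fixed and lie in $I_1$. The same holds for the $Node$-, $Edge$- and $Back$-atoms of sinks.
- $Node(\mathbf u)$, for a tree node $\mathbf u$, goes to the $Node$-atom of $g(\mathbf u)$ or of a sink.
- If $A$ is a tree edge $Edge(\mathbf u,\mathbf v)$, then the null of $\mathbf v$ is in $Z$. So $\mathbf v$ is anchored exactly when $\mathbf u$ is. Hence $c(A)$ is a $g$-image of an edge, or an edge between sinks.
- Let $A$ be local, with first block $\mathbf t$. If $\mathbf t$ is anchored, all blocks of $A$ lie on its path, and $c(A)=g(A)$. Otherwise $c(\mathbf t)$ is a sink, and (27) gives $c(A)$.
- If $A=Back(\mathbf u,\bar a)$ for a tree node $\mathbf u$, then $Ans(\bar a)\in I_0$, and (29) gives $c(A)$.

So $c\circ h$ is a match in $I_m$. ∎

**Theorem 4.1.** For a generic query $q$ on input databases, the following are equivalent:

(a) $q$ is homomorphism-preserved and computable in polynomial time.

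(b) $q$ is expressed by a program that is complete in the sense of Definition 1. ∎

*Proof:* Assume (a). We have seen that $\mathcal P_q$ expresses $q$. By Lemmas 1 and 3, its runs are finite and sound for every selection function. Let $\bar a$ be a certain answer to a CQ $\mathcal Q$ with $m$ existential variables. Then $\mathcal Q(\bar a)$ holds in $M$ by Lemma 5, and in $I_m$ by Lemma 6. So the run returns $\bar a$.

Assume (b). A run with the empty selection computes $q$ in polynomial time, by Lemma 1(c). Now let $h(D)\subseteq D'$. By genericity, we may suppose that $D$ and $D'$ avoid the constants of the program and of the CQ. Extend $h$ by the identity on those constants, and then to Skolem terms. It maps the chase of $D$ into that of $D'$, so it preserves certain answers. ∎

## 5. The Limit of Data-Independent Selection

We now show that improving a data-independent selection function cannot close the gap. The proof combines the critical database of Marnette [14] with the encoding of bounded terms by tuples, as in [11]. It is related to the partial grounding of weakly-sticky programs in [15].

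**Theorem 5.1.** Let $\mathcal P$ be a program and $\Pi$ a set of positions. Suppose that, for every input database $D$, we have $\Pi\subseteq\mathit{FinPos}(\mathcal P\cup D)$ and $\mathcal P\cup D$ has a $\Pi$-sticky chase sequence. Then, for every CQ $\mathcal Q$, a Datalog program computes the certain answers to $\mathcal Q$ on all input databases. ∎

*Proof:* Let $D^*$ contain all input facts over the constants of $\mathcal P$ and one further constant $e$. Replacing all constants outside $\mathcal P$ by $e$ maps $\mathit{chase}(\mathcal P,D)$ into $\mathit{chase}(\mathcal P,D^*)$, and preserves the depth of terms. Since the positions in $\Pi$ are finite for $D^*$, the terms at these positions have depth at most some $b$ that is independent of $D$.

Let $\mathcal Q$ have $m$ existential variables. An *abstract term* is a Skolem term of depth at most $b+m$ whose leaves may include a new symbol $\star$. Starting from $D$, derive atoms over abstract terms by two operations:

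1. Replace an argument of an atom by $\star$.
2. Apply a rule under a match that sends no repeated body variable to $\star$. Each existential variable receives its Skolem term, or $\star$ if that term is too deep.

Return the answers given by matches of $\mathcal Q$ that send free variables to constants and no variable to $\star$.

*Datalog definability.* An abstract term is determined by one of finitely many shapes, together with the tuple of constants at its leaves. Record the shapes in the predicate names and use the leaves as arguments. Equality of terms becomes equality of shapes and of leaves, and all side conditions depend only on shapes. So finitely many Datalog rules perform this computation.

*Soundness.* We interpret each argument other than $\star$ by a value of the Skolem chase, with constants interpreted by themselves. We maintain that each derived atom has a witness in the chase that agrees with this interpretation at all arguments other than $\star$.

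Operation 1 preserves the invariant. For operation 2, choose witnesses for the body atoms. They form a match, because no repeated variable is sent to $\star$. If this rule was already applied with the same abstract frontier, its head is not new. Otherwise its Skolem terms have not yet occurred, and we interpret them by the nulls of the concrete head. Finally, a match of $\mathcal Q$ without $\star$ is interpreted as a match in the chase.

*Completeness.* Take the match of a certain answer in a $\Pi$-sticky chase sequence, together with the steps that derive its atoms. Name all nulls by Skolem terms. Let $Y$ be the set of nulls in the match, so that $|Y|\le m$. Define
$$
\alpha(t)=\begin{cases}
t&\text{if $t$ has depth at most $b$},\\
f(\alpha(\bar t))&\text{if $t=f(\bar t)\in Y$ has depth greater than $b$},\\
\star&\text{otherwise.}
\end{cases}
$$
A chain of nested terms from $Y$ has length at most $m$, so $\alpha(t)$ has depth at most $b+m$.

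In the chosen steps, the value of a repeated variable either occurs at a position of $\Pi$ or, by stickiness, occurs in the match. In both cases its $\alpha$-image is not $\star$. So the $\alpha$-image of each step is obtained by operation 2, followed by operation 1 where needed. The image of the match avoids $\star$, and the answer is returned. ∎

Consider two ternary input predicates $R_0,R_1$, where $R_i(x,y,z)$ stands for the equation $x+y+z=i$ modulo 2. Let $q_\oplus$ be the Boolean query stating that the system has no solution.

**Corollary 1.** A complete program expresses $q_\oplus$. No program satisfying the hypothesis of Theorem 5.1 expresses it. In particular, no sticky, weakly-sticky or jointly-weakly-sticky program does. ∎

*Proof:* The query is computed by Gaussian elimination. It is homomorphism-preserved because solutions pull back along homomorphisms. So Theorem 4.1 applies.

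On the other hand, $q_\oplus$ is not definable in Datalog [8], nor even in fixed-point logic with counting [2]. Constants in a Datalog program do not help with a generic query: on databases that avoid them, they can be moved into the predicate names. Theorem 5.1 gives the second claim. The three syntactic classes satisfy its hypothesis [3, Section 3]. ∎

## 6. Conclusions and Future Research

On input databases, the programs for which SChQA is complete express exactly the homomorphism-preserved polynomial-time generic queries. Hence no other polynomial-time procedure for existential rules can cover more generic queries. Stickiness modulo a fixed set of Skolem-finite positions stays within Datalog. To use more of the algorithm's power, one needs a different criterion for completeness.

The following questions remain open.

1. Definition 1 is semantic, as is the parsimony condition of [13]. Is there a natural decidable criterion for completeness that admits a substantial class of non-Datalog queries?
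2. Our databases contain no facts for auxiliary predicates, whereas [3] and [4] permit facts for predicates defined by rules. What can be expressed if completeness is required on all such databases as well?
3. Theorem 5.1 does not cover selection functions that depend on the data, or positions that are finite only in the restricted chase. How much of the gap do these close?
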